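\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ltr}{\mathcal{L}^{\mathrm{tr}}}
\newcommand{\Lval}{\mathcal{L}^{\mathrm{val}}}
\newcommand{\Abar}{\bar{\mathcal{A}}}
\newcommand{\Ahat}{\hat{\mathcal{A}}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
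\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\vbar}{\bar{\mathbf{v}}}
\newcommand{\vhat}{\hat{\mathbf{v}}}

\title{Bayesian Meta-Gradient Error Bounds\\ through a Single Residual Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit Bayesian meta-learning (iBaML) learns a Gaussian prior from meta-gradients evaluated at inexact task-level solutions. Zhang, Li, Gao, and Giannakis (2023) bounded the resulting error linearly in the errors of the task-level solver and of the linear solver. This paper gives a simpler proof. Existing arguments first establish a perturbation bound for a matrix inverse, a Jacobian, or the solution of a linear system, and then transfer it to the meta-gradient. That stage can be omitted. Once a residual term is added, the true and the implicit meta-gradient become two values of one function, which is a polynomial of degree two in the derivatives of the losses. One subtraction then yields the bounds for both implicit and explicit differentiation, under the original assumptions and with constants no larger than the original ones.
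\end{abstract}

\section{Introduction}

Learning from a handful of samples requires prior knowledge, and meta-learning obtains it from related tasks. The prior may be a shared initialization \citep{finn} or, in the Bayesian formulation, a distribution that each task updates by variational inference \citep{ravi}. Either way, training differentiates through a task-level solver, at a memory cost that grows with the number of solver steps.

Implicit differentiation removes this cost by working with the task-level optimality condition. It was applied to meta-learning by \citet{imaml}, and extended to Gaussian priors with learnable variances by \citet{ibaml} under the name iBaML. The main theorem of the latter work, its Theorem~2, bounds the error of the implicit meta-gradient. The proof there builds on a Jacobian formula (Lemma~1) and on lengthy block-matrix estimates developed for explicit differentiation (Theorem~1).

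Shorter arguments for bounds of this type are known in bi-level optimization; see \citet{pedregosa}, \citet{ghadimi}, \citet{grazzi}, \citet{blondel}, and \citet{ehrhardt}. The closest and most concise one we know is Lemma~2.2(a) of \citet{ghadimi}. These arguments estimate how an inverse Hessian, or a quantity computed from it, changes between the exact and the inexact solution. Recent analyses continue to do so \citep{song}.

The present proof makes no such estimate. It borrows adjoint error correction from numerical analysis \citep{pierce,giles}, where one adds to a computed output the residual of the underlying equation, weighted by an adjoint solution. The device is classical, and our contribution is to use it to shorten the meta-gradient analysis. The outcome is as follows.
\begin{enumerate}[i)]
\item The main theorem of \citet{ibaml}, together with their Lemma~1 and Theorem~1, receives a complete proof of about one page. The only outside result it needs is the implicit function theorem.
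\item The constants never exceed the original ones, and do not involve the upper bound on the prior variances.
\item Their growth in the size of the training gradient drops from quartic to quadratic. One further observation makes it linear, which is the best possible order for the implicit bound.
\end{enumerate}

\section{Preliminaries and problem statement}

This section recalls the setting of \citet{ibaml} and identifies the steps to be removed. One task $t$ is fixed throughout, and its index is kept only on scalar constants. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and inverses of vectors are entrywise. For a vector-valued map $\mathbf f$, the $(i,j)$ entry of $\nabla\mathbf f$ is $\partial_i f_j$.

\subsection{Bayesian meta-learning setup}

\paragraph{Task-level problem.}
The model parameter $\bz\in\mathbb R^d$ has prior $\mathcal N(\bm,\bD)$ with $\bD=\diag(\bd)$, and its posterior is approximated by $q(\bz;\bv)=\mathcal N(\bmu,\diag(\bs))$. Both the meta-parameter $\btheta=(\bm,\bd)$ and the variational parameter $\bv=(\bmu,\bs)$ range over $\mathbb R^d\times\mathbb R^d_{>0}$. Let
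\[
\Ltr(\bv):=\mathbb E_{q(\bz;\bv)}\big[-\log p(\mathbf y^{\mathrm{tr}}\mid\bz;\mathbf X^{\mathrm{tr}})\big]
\]
be the expected negative log-likelihood (nll) of the training data. By Bayes' rule, the KL divergence from $q$ to the posterior is the sum of $\Ltr$, the KL divergence from $q$ to the prior, and the log-evidence. Up to terms free of $\bv$, it therefore equals
\begin{equation}\label{eq:Phi}
\Phi(\bv,\btheta):=\Ltr(\bv)+\frac12\sum_{i=1}^d\Big(\frac{s_i+(\mu_i-m_i)^2}{d_i}-\log s_i\Big).
\end{equation}
Write $\vbar=\Abar(\btheta)$ for a local minimizer of $\Phi(\cdot,\btheta)$, followed continuously as $\btheta$ varies, and $\vhat=\Ahat(\btheta)$ for the output of a task-level solver. As in the original work, $\Ltr$ is twice continuously differentiable, the meta-loss $\Lval(\bv,\btheta)$ is differentiable, and so is $\Ahat$ whenever $\nabla\Ahat$ appears.

\paragraph{Meta-gradients.}
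At the current $\btheta$, abbreviate
\[
\bb(\bv):=\nabla_1\Lval(\bv,\btheta),\qquad
\bc(\bv):=\nabla_2\Lval(\bv,\btheta),\qquad
\bw(\bv):=\bd^{-1}+2\nabla_{\bs}\Ltr(\bv),
\]
where $\nabla_1$ and $\nabla_2$ are the partial gradients in the two arguments. The matrices used by iBaML are
\begin{align}
\bH(\bv)&:=\nabla^2\Ltr(\bv)+\begin{bmatrix}\bD^{-1}&\mathbf 0\\ \mathbf 0&\frac12\diag(\bw(\bv))^2\end{bmatrix},\label{eq:H}\\
\bG(\bv)&:=\begin{bmatrix}\bD^{-1}&\mathbf 0\\ -\diag\big(\nabla_{\bmu}\Ltr(\bv)\big)\bD^{-1}&\frac12\bD^{-2}\end{bmatrix}.\label{eq:G}
\end{align}
The true, explicit, and implicit meta-gradients are, respectively,
\begin{align}
\bar\bg&:=\nabla_{\btheta}\big[\Lval(\Abar(\btheta),\btheta)\big]=\nabla\Abar(\btheta)\,\bb(\vbar)+\bc(\vbar),\label{eq:true}\\
\bg^{\mathrm{ex}}&:=\nabla_{\btheta}\big[\Lval(\Ahat(\btheta),\btheta)\big]=\nabla\Ahat(\btheta)\,\bb(\vhat)+\bc(\vhat),\label{eq:explicit}\\
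\hat\bg&:=\bG(\vhat)\,\hat\bu+\bc(\vhat).\label{eq:implicit}
\end{align}
In iBaML, $\hat\bu$ is a conjugate gradient (CG) approximation to $\bu:=\bH(\vhat)^{-1}\bb(\vhat)$. Here it may be any vector. The goal is to bound $\|\hat\bg-\bar\bg\|$ and $\|\bg^{\mathrm{ex}}-\bar\bg\|$.

\subsection{Perturbation steps in existing proofs}

\citet{ibaml} invert $\bG$, expand $\bH\bG^{-1}$ using three auxiliary block matrices at each of $\vhat$ and $\vbar$, and bound its increment through four separate estimates. They invert back to control the increment of $\bG\bH^{-1}$, and then decompose the gradient error once per theorem.

The generic argument has three stages. It bounds the increment of $\bH^{-1}$, then that of $\bG\bH^{-1}$, and finally that of $\bG\bH^{-1}\bb$. These stages are Lemmas~14, 12, and 13 of \citet{ehrhardt}, and \citet{ghadimi} arrange them into six auxiliary differences. Their statements do not cover iBaML, since $\Phi$ need not be convex, and $\bH$ and $-\bG$ are generally not second derivatives of $\Phi$ away from stationary points. Their method does carry over, given bounds on $\bG$ and on the increments of $\bG$ and $\bH$. The proof below takes the same elementary bounds as input, and replaces the three stages with one subtraction.

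\section{Residual-corrected meta-gradients}

We first construct the function on which the proof rests, and then state the error bounds. The proofs are collected in the Appendix.

\subsection{Two meta-gradients from one function}

The Jacobian formula of \citet{ibaml} is most useful here when left as an unsolved linear equation.

\begin{lemma}\label{lem:jac}
If $\bH(\vbar)$ is invertible, then $\Abar$ is differentiable at $\btheta$, and $\bJ:=\nabla\Abar(\btheta)$ satisfies $\bJ\,\bH(\vbar)=\bG(\vbar)$.
\end{lemma}

There is thus one linear equation at each of the two points, namely $\bH(\vhat)\bu=\bb(\vhat)$ and $\bJ\bH(\vbar)=\bG(\vbar)$. \emph{Hold their solutions $\bu$ and $\bJ$ fixed}, and define
\begin{equation}\label{eq:psi}
\boxed{\ \bpsi(\bv):=\bc(\bv)+\bG(\bv)\,\bu+\bJ\big(\bb(\bv)-\bH(\bv)\,\bu\big).\ }
\end{equation}
At $\vhat$, the residual in parentheses vanishes. At $\vbar$, the two terms containing $\bu$ cancel. Hence,
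\begin{equation}\label{eq:values}
\bpsi(\vhat)=\bc(\vhat)+\bG(\vhat)\,\bu,\qquad
\bpsi(\vbar)=\bc(\vbar)+\bJ\,\bb(\vbar)=\bar\bg.
\end{equation}
The first value is the implicit meta-gradient with an exact linear solve, and the second is the true meta-gradient. No matrix depending on $\bv$ is inverted in \eqref{eq:psi}, and no two of $\bc,\bG,\bb,\bH$ are multiplied together. The increment of $\bpsi$ can therefore be read off term by term.

\subsection{Theoretical analysis}

The hypotheses are the five used by \citet{ibaml}.

\begin{assumption}\label{as:min}
The point $\vbar=\Abar(\btheta)$ locally minimizes $\Phi(\cdot,\btheta)$.
\end{assumption}

\begin{assumption}\label{as:val}
As functions of $\bv$, the maps $\Lval$, $\bb$, and $\bc$ have Lipschitz constants $A_t$, $B_t$, and $C_t$. In particular, $\|\bb(\bv)\|\le A_t$.
\end{assumption}

\begin{assumption}\label{as:tr}
The maps $\nabla\Ltr$ and $\nabla^2\Ltr$ have Lipschitz constants $D_t$ and $E_t$.
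\end{assumption}

\begin{assumption}\label{as:inv}
The number $\sigma_t:=\min\{\sigma_{\min}(\bH(\vhat)),\sigma_{\min}(\bH(\vbar))\}$ is positive, where $\sigma_{\min}$ denotes the least singular value.
\end{assumption}

\begin{assumption}\label{as:var}
Every prior variance $d_i$ lies in $[D_{\min},D_{\max}]$, where $D_{\min}>0$.
\end{assumption}

Let $\epsilon_t:=\|\vhat-\vbar\|$ and $\rho_t:=\max\{\|\nabla\Ltr(\vhat)\|_\infty,\|\nabla\Ltr(\vbar)\|_\infty\}$. The constants in the bounds are
\begin{gather}
\lambda:=D_{\min}^{-1},\qquad
\gamma_t:=(1+\rho_t)\max\{\lambda,\lambda^2/2\},\qquad
\omega_t:=\lambda+2\rho_t,\nonumber\\
F_t:=C_t+\frac{\lambda D_tA_t}{\sigma_t}+\frac{\gamma_t}{\sigma_t}\Big(B_t+\frac{(E_t+2\omega_tD_t)A_t}{\sigma_t}\Big).\label{eq:F}
\end{gather}

\begin{lemma}\label{lem:inc}
Assumptions \ref{as:min}--\ref{as:var} imply $\|\bG(\vhat)\|\le\gamma_t$ and $\|\bpsi(\vhat)-\bpsi(\vbar)\|\le F_t\epsilon_t$.
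\end{lemma}

Each of the estimates \eqref{eq:explicit} and \eqref{eq:implicit} differs from $\bpsi(\vhat)$ by a single matrix-vector product, which gives the two theorems.

\begin{theorem}[Error of the explicit meta-gradient]\label{thm:ex}
Let $\delta_t:=\|\nabla\Ahat(\btheta)-\bG(\vhat)\bH(\vhat)^{-1}\|$. For every task satisfying Assumptions \ref{as:min}--\ref{as:var},
\[
\|\bg^{\mathrm{ex}}-\bar\bg\|\le F_t\epsilon_t+A_t\delta_t.
\]
\end{theorem}

\begin{theorem}[Error of the implicit meta-gradient]\label{thm:im}
Let $\delta_t':=\|\hat\bu-\bH(\vhat)^{-1}\bb(\vhat)\|$. For every task satisfying Assumptions \ref{as:min}--\ref{as:var},
\[
\|\hat\bg-\bar\bg\|\le F_t\epsilon_t+\gamma_t\delta_t'.
\]
\end{theorem}

These are Theorems~1 and~2 of \citet{ibaml}, with $F_t'=F_t$ and $G_t'=\gamma_t$ in their notation. The errors $\epsilon_t,\delta_t,\delta_t'$ need not be small, $\vbar$ may be any local minimizer meeting the assumptions, and $\bH$ may be singular between $\vhat$ and $\vbar$. The constant \eqref{eq:F} has the same four-term form as that of \citet{ghadimi}. Two remarks on its size follow. Both are verified in Appendix~A.4, and neither is needed for the theorems.

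\begin{remark}\label{rem:compare}
The coefficients of $\delta_t$ and $\delta_t'$ equal those in the original proofs, and $F_t$ is at most the original coefficient of $\epsilon_t$. The latter is quartic in $\rho_t$ and grows with $D_{\max}$, whereas $F_t$ is quadratic in $\rho_t$ and free of $D_{\max}$.
\end{remark}

\begin{remark}\label{rem:price}
Both theorems remain true with $\omega_t$ replaced by $\lambda+\min\{2\rho_t,D_t\}$. All constants then grow at most linearly in $\rho_t$.
\end{remark}

\section{A closed-form test}

The main text and the proof of Theorem~2 in \citet{ibaml} let the constants depend on $\rho_t$, while the restatement in their appendix says that they do not. The following example shows that the main text gives the correct reading, and that linear growth in $\rho_t$ cannot be improved.

Take a scalar parameter $z$ with prior $\mathcal N(0,1)$, and one observation $y\ge1$ from the model $\mathcal N(z,1)$. Up to a constant, $\Ltr(\mu,s)=\frac12((\mu-y)^2+s)$, so that
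\[
\vbar=(y/2,\,1/2),\qquad \bH(\bv)=2\mathbf I_2,\qquad
\bG(\bv)=\begin{bmatrix}1&0\\ y-\mu&1/2\end{bmatrix}.
\]
Let $\Lval=\mathbb E_q[-\cos(z-y/2)]=-e^{-s/2}\cos(\mu-y/2)$, which is the expected nll of a von Mises observation up to a constant. For every $y$, the assumptions hold with
\[
(A_t,B_t,C_t,D_t,E_t,\sigma_t)=(1,2,0,1,0,2),\qquad D_{\min}=D_{\max}=1.
\]
Choose $\vhat=\vbar+(\epsilon_t,0)$ with $0\le\epsilon_t\le1$, and $\hat\bu=\bu+(\delta_t',0)$. Then $\rho_t=y/2$ and $\bu=\frac12e^{-1/4}(\sin\epsilon_t,\frac12\cos\epsilon_t)$, and the second entry of $\hat\bg-\bar\bg$ is
\[
(\rho_t-\epsilon_t)\Big(\tfrac12e^{-1/4}\sin\epsilon_t+\delta_t'\Big)+\tfrac18e^{-1/4}(\cos\epsilon_t-1).
\]
Setting $\delta_t'=0$ and letting $\epsilon_t\to0$ shows that the coefficient of $\epsilon_t$ in Theorem~\ref{thm:im} must be at least $\frac12e^{-1/4}\rho_t$, even with an exact linear solve. Setting $\epsilon_t=0$ shows that, for arbitrary $\hat\bu$, the coefficient of $\delta_t'$ must be at least $\rho_t$.

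\section{Conclusions}

The error bounds of iBaML follow from evaluating one residual-corrected function at the exact and the inexact task-level solution. Since the true Jacobian and the solution of the linear system are held fixed in that function, no perturbation bound is needed for either of them. The argument retains the generality of the original theorems, treats explicit and implicit differentiation together, and gives constants that are at least as good.

\clearpage
\setcounter{lemma}{0}
\section*{Appendix}

\subsection*{A.1 Proof of Lemma~\ref{lem:jac}}

\begin{lemma}[Restated]
If $\bH(\vbar)$ is invertible, then $\bJ=\nabla\Abar(\btheta)$ exists and $\bJ\bH(\vbar)=\bG(\vbar)$.
\end{lemma}

\begin{proof}
This is the textbook implicit differentiation argument, applied to \eqref{eq:Phi}. The gradient
\[
\nabla_{\bv}\Phi=\nabla\Ltr(\bv)+\begin{bmatrix}\bD^{-1}(\bmu-\bm)\\ \frac12(\bd^{-1}-\bs^{-1})\end{bmatrix}
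\]
vanishes at $\vbar=(\bar{\bmu},\bar\bs)$, which says that $\bD^{-1}(\bar{\bmu}-\bm)=-\nabla_{\bmu}\Ltr(\vbar)$ and $\bar\bs^{-1}=\bw(\vbar)$. Its derivatives at $(\vbar,\btheta)$ are therefore
\begin{align*}
\nabla_{\bv}\nabla_{\bv}\Phi&=\nabla^2\Ltr(\vbar)+\begin{bmatrix}\bD^{-1}&\mathbf 0\\ \mathbf 0&\frac12\diag(\bar\bs)^{-2}\end{bmatrix}=\bH(\vbar),\\
\nabla_{\btheta}\nabla_{\bv}\Phi&=-\begin{bmatrix}\bD^{-1}&\mathbf 0\\ \diag(\bar{\bmu}-\bm)\bD^{-2}&\frac12\bD^{-2}\end{bmatrix}=-\bG(\vbar).
\end{align*}
Since $\bH(\vbar)$ is invertible, the implicit function theorem shows that the zeros of the $C^1$ map $\nabla_{\bv}\Phi$ near $(\vbar,\btheta)$ form the graph of a $C^1$ function of $\btheta$. By continuity, $\Abar$ locally coincides with it. Differentiating $\nabla_{\bv}\Phi(\Abar(\btheta),\btheta)=\mathbf 0$ gives $\bJ\bH(\vbar)-\bG(\vbar)=\mathbf 0$.
\end{proof}

\subsection*{A.2 Proof of Lemma~\ref{lem:inc}}

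\begin{lemma}[Restated]
Assumptions \ref{as:min}--\ref{as:var} imply $\|\bG(\vhat)\|\le\gamma_t$ and $\|\bpsi(\vhat)-\bpsi(\vbar)\|\le F_t\epsilon_t$.
\end{lemma}

\begin{proof}
At both $\vhat$ and $\vbar$, the diagonal part of $\bG$ has norm at most $\max\{\lambda,\lambda^2/2\}$, and the remaining block has norm at most $\lambda\rho_t$. Thus $\|\bG\|\le\gamma_t$ at both points. Lemma~\ref{lem:jac} and Assumptions \ref{as:val} and \ref{as:inv} then give
\[
\|\bJ\|\le\gamma_t/\sigma_t,\qquad \|\bu\|\le A_t/\sigma_t.
\]
Write $\Delta f:=f(\vhat)-f(\vbar)$. Because $\bu$ and $\bJ$ are fixed in \eqref{eq:psi},
\begin{equation}\label{eq:diff}
\Delta\bpsi=\Delta\bc+(\Delta\bG)\,\bu+\bJ\big(\Delta\bb-(\Delta\bH)\,\bu\big).
\end{equation}
By \eqref{eq:G}, the only nonzero block of $\Delta\bG$ is $-\diag(\Delta\nabla_{\bmu}\Ltr)\bD^{-1}$. By \eqref{eq:H}, $\Delta\bH$ is $\Delta\nabla^2\Ltr$ plus a diagonal matrix whose entries are zero or
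\[
\tfrac12\Delta(w_i^2)=\big(w_i(\vhat)+w_i(\vbar)\big)\,\Delta\partial_{s_i}\Ltr,
\]
where $|w_i|\le\omega_t$ at both points. Every entry of $\Delta\nabla\Ltr$ is at most $D_t\epsilon_t$ in magnitude, so Assumptions \ref{as:val} and \ref{as:tr} yield
\[
\|\Delta\bc\|\le C_t\epsilon_t,\quad
\|\Delta\bG\|\le\lambda D_t\epsilon_t,\quad
\|\Delta\bb\|\le B_t\epsilon_t,\quad
\|\Delta\bH\|\le(E_t+2\omega_tD_t)\epsilon_t.
\]
Taking norms in \eqref{eq:diff} produces the four terms of \eqref{eq:F}, each multiplied by $\epsilon_t$.
\end{proof}

\subsection*{A.3 Proof of Theorems~\ref{thm:ex} and~\ref{thm:im}}

\begin{proof}
By \eqref{eq:explicit}, \eqref{eq:implicit}, and \eqref{eq:values},
\[
\bg^{\mathrm{ex}}-\bar\bg=\Delta\bpsi+\big(\nabla\Ahat(\btheta)-\bG(\vhat)\bH(\vhat)^{-1}\big)\bb(\vhat),
\qquad
\hat\bg-\bar\bg=\Delta\bpsi+\bG(\vhat)(\hat\bu-\bu).
\]
By Lemma~\ref{lem:inc} and $\|\bb(\vhat)\|\le A_t$, their norms are at most $F_t\epsilon_t+A_t\delta_t$ and $F_t\epsilon_t+\gamma_t\delta_t'$, respectively.
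\end{proof}

\subsection*{A.4 Details on the constants}

\paragraph{Remark~\ref{rem:compare}.}
Let $M:=\max\{D_{\max},2D_{\max}^2\}$. Appendices A.2 and A.3 of \citet{ibaml} give the coefficients $A_t$ and $\gamma_t$ for $\delta_t$ and $\delta_t'$. In both theorems, their coefficient of $\epsilon_t$ is $C_t+\gamma_tB_t/\sigma_t+A_t\gamma_t^2F_t^{\Delta}/\sigma_t^2$, where
\[
F_t^{\Delta}=D_t^2M+E_tM(1+\rho_t)+D_t(1+2M\rho_t)^2+4D_tM(1+2M\rho_t)(1+\rho_t).
\]
In view of \eqref{eq:F} and $\lambda\le\gamma_t$, it suffices to show that $\gamma_tF_t^{\Delta}\ge D_t\sigma_t+E_t+2\omega_tD_t$. From $\lambda M\ge D_{\max}/D_{\min}\ge1$ we get
\[
\gamma_tM\ge(1+\rho_t)\max\{1,\lambda/2\}\ge\max\{1,\omega_t/2\}.
\]
Also, $\sigma_t$ is at most the norm of the first column of $\bH(\vbar)$, so $\sigma_t\le D_t+\lambda$. Consequently,
\begin{align*}
\gamma_tF_t^{\Delta}&\ge\gamma_tM(D_t^2+E_t+4D_t)+\gamma_tD_t\\
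&\ge D_t^2+E_t+2\omega_tD_t+\lambda D_t\ \ge\ D_t\sigma_t+E_t+2\omega_tD_t.
\end{align*}

\paragraph{Remark~\ref{rem:price}.}
Appendix~A.2 uses $\omega_t$ only as a bound on $|w_i|$. The Gaussian density satisfies $2\partial_{s_i}q=\partial_{\mu_i}^2q$. An expectation that is finite throughout an exponential family with open natural parameter space may be differentiated under the integral sign to any order \citep[Theorem~2.7.1]{lehmann}. Hence $2\partial_{s_i}\Ltr=\partial_{\mu_i}^2\Ltr$, which is the identity of \citet{price}. Assumption~\ref{as:tr} bounds the magnitude of the right-hand side by $D_t$, and so $|w_i|\le\lambda+D_t$ holds as well.

\end{document}
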